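# Stabilizing Training between Back-Propagation and Forward-Forward: The Half-Horizon Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

The Model Predictive Control (MPC) framework of Ren and Li trains each block of a depth-$T$ network on the loss $h$ blocks ahead, joining Forward-Forward ($h=1$) to Back-Propagation ($h=T$). We ask whether the algorithms in between converge, and show that in general they do not. On a deep linear network with an invertible target and $2\le h\le T-2$, the training flow fails to converge to a global minimizer from almost every initialization. On one explicit least-squares problem with two samples, the loss grows exponentially for every $1<h<T$ and every learning rate. We then allow arbitrary discount weights inside the horizon and determine exactly which weights converge on all residual least-squares problems. Every such rule looks at most $(h+1)/2$ blocks ahead on average. The only one that attains this bound is the uniform average of the horizons $1,\dots,h$.

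## 1 Introduction

Back-Propagation (BP) [1] stores the activations of a whole network, which makes deep models expensive to train. Local methods such as the Forward-Forward (FF) algorithm [2] avoid this cost at some loss of accuracy. Ren and Li [3] placed both in one MPC framework, where block $t$ descends the loss measured at depth $t+h$. They showed that the resulting direction aligns rapidly with the true gradient as $h$ approaches $T$, and proposed choosing $h$ by weighing this alignment against memory.

How far can a block look ahead before training becomes unstable? The two ends of the family are well behaved for different reasons. Under BP, all blocks descend one objective. Under FF, no block reacts to a later one. An intermediate horizon has neither property, since overlapping blocks react to each other while descending different objectives. We show that this feedback destroys convergence, and we find the exact price of restoring it.

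Our contributions are the following.

- We prove that horizon-$h$ training with $2\le h\le T-2$ almost never converges to a minimizer in the deep linear model of [3] (Theorem 3.2).
- We give a convex problem on which every intermediate horizon diverges, while FF and BP converge (Theorem 3.3).
- We introduce discount windows into the framework and give a necessary and sufficient condition for a window to be stable (Theorem 4.1).
- We prove that a stable window has mean look-ahead at most $(h+1)/2$, with equality only for the triangular window (Theorem 4.2).

Section 2 reviews earlier work. Section 3 sets up the framework and states the negative results, and Section 4 treats the choice of window. Section 5 applies the results to existing rules, and Section 6 discusses limitations. The theorems are proved in Appendix A.

## 2 Literature Review

Overlapping local losses were studied experimentally in LoCo [4], in interlocking backpropagation [5] and by Laskin et al. [6]. The $N$-wise rule of [5] propagates gradients in the same pattern as horizon $N$. The convergence analyses of local learning in [7, 8] concern non-overlapping blocks, where influence runs in one direction.

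The closest theoretical result is that of Ren and Li [3]. For deep linear networks near the identity, the squared sine of the angle between the horizon-$h$ gradient and the true gradient is $O((1-h/T)^3)$ in the large-depth limit. They estimate a training rate from this through the theory of biased gradient descent [9], which needs control of the angle along the entire trajectory. We analyze the trajectory itself. We know of no earlier stability classification for overlapping horizons.

Several of our tools are classical. The conserved imbalance of adjacent linear layers comes from the analysis of BP [10]. Our determinant formula is a matrix-weighted form of Stanley's path-counting identity [11]. For a single finite matrix, the duality between diagonal Lyapunov functions and positive semidefinite obstructions is due to Barker, Berman and Plemmons [12], and its Hadamard-product form to Kraaijevanger [13]. We need all depths at once, and reduce that problem to one scalar parameter. The reduction uses Pólya's positivity argument [14], in the spirit of the local-to-global principle of [15]. The case $\rho=1$ in the proof of Theorem 4.2 is Fejér's extremal inequality [16]. Averaging over horizons is familiar from TD($\lambda$) [17].

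## 3 Training Dynamics of the MPC Framework

Following [3], consider a network $x(t+1)=f_t(x(t),u(t))$, $t=0,\dots,T-1$, with parameters $u=(u(0),\dots,u(T-1))$ and objective $J(u)=L(x(T))$. The same loss $L$ can be evaluated at every depth. We put $x(s)=x(T)$ for $s>T$.

### 3.1 Horizons and Windows

The trajectory loss of [3] is $l(s)=L(x(s+1))-L(x(s))$, and block $t$ descends $l(t)+\dots+l(t+h-1)$. We allow these terms to be discounted. A *window of horizon $h$* is a real sequence $p=(p_d)_{d\ge0}$ with $p_0=1$ and $p_d=0$ for $d\ge h$. It defines

$$
g_p(u(t))=\nabla_{u(t)}\sum_{d=0}^{h-1}p_d\,l(t+d)=\sum_{j=1}^{h}(p_{j-1}-p_j)\,\nabla_{u(t)}L(x(t+j)). \tag{1}
$$

We study the iteration $u^{k+1}=u^k-\eta g_p(u^k)$ and the flow $du/d\tau=-g_p(u)$, both started at $u^0$.

The coefficients $p_{j-1}-p_j$ sum to one, so the *mean look-ahead* of the window is

$$
\mu(p)=\sum_{j=1}^h j\,(p_{j-1}-p_j)=\sum_{d=0}^{h-1}p_d .
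$$

If $\nabla_{u(t)}L(x(t+j))$ is affine in $j$ across the window, then $g_p(u(t))$ is its value at $j=\mu(p)$. Two windows are of particular interest.

- The *rectangular* window, $p_d=1$ for $d<h$, gives the gradient $g_h$ of [3] and has $\mu=h$.
- The *triangular* window, $p_d=1-d/h$ for $d<h$, gives $(g_1+\dots+g_h)/h$ and has $\mu=(h+1)/2$.

**Remark 3.1.** For any window, (1) is computed by one backward pass through $h$ blocks, adding a multiple of $\nabla L$ to the adjoint at each block. The stored block activations are the same as for $g_h$.

### 3.2 Non-Convergence on Deep Linear Networks

In the whitened deep linear model of [3], $u(t)=W(t)\in\mathbb R^{n\times n}$ and

$$
X_0=I,\qquad X_{t+1}=W(t)X_t,\qquad L(X)=\tfrac12\|X-\Phi\|_F^2 .
$$

Let $\Delta(u)=W(T-1)^\top W(T-1)-W(T-2)W(T-2)^\top$. This matrix vanishes only on a set of Lebesgue measure zero.

**Theorem 3.2 (Non-Convergence in Deep Linear Networks).** *Let $\Phi$ be invertible, $2\le h\le T-2$ and $\Delta(u^0)\ne0$. Train with $g_h$.*

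*(a) If the flow converges, its limiting loss is at least $\frac12\sigma_{\min}(\Phi)^2$. If the loss tends to zero, then either the weights are unbounded or $\liminf_{\tau\to\infty}\|g_h\|>0$.*

*(b) If the iteration converges to a global minimizer, with all $\|W(t)\|_2\le R$ throughout, then*

$$
\sum_{k\ge0}J(u^k)\ge\frac{\|\Delta(u^0)\|_2}{2R^{2T-2}\,\eta^2}.
$$

The theorem applies arbitrarily close to any global minimizer. It also covers $h=T-2$, at the end of the range where [3] predicts almost perfect alignment. For comparison with (b), a linear rate $J(u^k)\le C(1-c\eta)^k$ would make the sum $O(1/\eta)$.

### 3.3 Divergence on Residual Least-Squares Problems

The loss itself can blow up, even when $J$ is convex. A *frozen-feature network* is

$$
x(t+1)=x(t)+B_tu(t),\qquad L(x)=\tfrac12\|x-y\|_2^2,\qquad B_t\in\mathbb R^{n\times m_t}. \tag{2}
$$

Here $x(t)$ lists the predictions on $n$ samples and $B_t$ holds the features of block $t$. Equation (2) is also the linearization of any smooth residual network at parameters where all residual branches vanish identically. By (1), $g_p$ is affine in $u$. Its linear part $M$ has blocks

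$$
M_{ts}=A_{ts}B_t^\top B_s,\qquad A_{ts}=\begin{cases}1,&s\le t,\\ p_{s-t},&s>t.\end{cases} \tag{3}
$$

We use the following terms for such a network.

- Training *converges* if the flow, and the iteration for all small $\eta>0$, converge exponentially fast to a zero of $g_p$ from every $u^0$.
- Training *diverges* if there is $\gamma>0$ with two properties. The flow satisfies $\limsup_\tau e^{-2\gamma\tau}J>0$ for almost every $u^0$. For each $\eta>0$, the iteration satisfies $\limsup_k(1+\eta\gamma)^{-2k}J(u^k)>0$ for almost every $u^0$.

BP always converges, being gradient descent on a least-squares problem. So does FF, by Theorem 4.1 below.

**Theorem 3.3 (Every Intermediate Horizon Diverges).** *Let $T\ge3$, $n=2$ and $B_t=(1,\epsilon t)^\top$, where $\epsilon>0$ is small enough in terms of $T$. For every $1<h<T$ and all $x(0),y$, training with $g_h$ diverges. The same holds for all $2\times2$ matrices $B_t$ close enough to $\left(\begin{smallmatrix}1&0\\ \epsilon t&0\end{smallmatrix}\right)$.*

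Thus a single feature that turns slowly with depth is enough. The second statement includes networks in which every block could fit the data alone. Note also that $g_h=g_T$ at $u=0$, so good alignment at initialization does not certify stability.

## 4 Stability-based Window Selection

Call a window *stable* if training converges on every frozen-feature network of every depth. For $0<\rho<1$ let

$$
P_\rho(\theta)=\sum_{d\in\mathbb Z}\rho^{|d|}e^{id\theta}=\frac{1-\rho^2}{1-2\rho\cos\theta+\rho^2}
$$

be the Poisson kernel, and set $P_1=0$. Define

$$
S_\rho(\theta)=P_\rho(\theta)+1+2\sum_{d=1}^{h-1}p_d\,\rho^{-d}\cos d\theta .
$$

**Theorem 4.1 (Classification of Stable Windows).** *A window is stable if and only if*

$$
S_\rho\ge0\ \text{ on the whole circle, for some }\rho\in(0,1]. \tag{4}
$$

*If (4) fails, training diverges on some frozen-feature network whose matrices $B_t$ are all invertible.*

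There is therefore no marginal case between convergence on all problems and exponential divergence on some problem. The criterion lets us find the longest stable look-ahead for a given memory budget.

**Theorem 4.2 (Half-Horizon Barrier).** *Every stable window of horizon $h$ satisfies*

$$
\mu(p)\le\frac{h+1}{2}.
$$

*The triangular window is stable, and it is the only stable window that attains equality.*

No sign or monotonicity condition is imposed on $p$. To keep the look-ahead $h$ of the original rule, a stable window needs horizon at least $2h-1$, and this horizon suffices. Under the linear memory model of [3], stability essentially doubles the activation memory.

The choice of window also governs the deep linear network of Section 3.2.

**Theorem 4.3 (Windows on Deep Linear Networks).**

*(a) If $p$ is stable and $\Phi$ is invertible, the global minimizer $(\Phi,I,\dots,I)$ is locally exponentially attracting, both for the flow and for the iteration with small $\eta$.*

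*(b) Let $\Phi=I$, and let $\Gamma_T$ be the supremum over $\tau\ge0$ of the Euclidean operator norm of the flow linearized at $(I,\dots,I)$. If $S_1\ge0$, as for the triangular window, then $\Gamma_T=1$ for all $T$. Otherwise $\Gamma_T\ge c_p\sqrt T$ for some $c_p>0$. The latter holds whenever $\mu(p)>(h+1)/2$.*

So the triangular window converges to a minimizer from an open set of initializations. For $2\le h\le T-2$, the rectangular flow does so only from a null set. The triangular window also has a guarantee for other losses, such as cross-entropy, with no dependence on $T$ or $h$.

**Theorem 4.4 (Convex Losses).** *Replace $L$ in (2) by any convex $C^1$ function and use the triangular window. For every $u^*=(u^*(0),0,\dots,0)$, the flow satisfies*

$$
\frac1\tau\int_0^\tau J\,d\tau'\le J(u^*)+\frac{\|u^0-u^*\|_2^2}{2\tau}.
$$

## 5 Results for Existing Rules

Theorem 4.2 decides the stability of the following rules, each taken with the shared loss $L$ of [3].

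| Rule | Window | $\mu(p)$ | Stable |
|---|---|---|---|
| FF, in the form of [3] | $(1)$ | $1$ | yes |
| Horizon $h\ge2$ [3], or $h$-wise [5] | $(1,\dots,1)$ | $h$ | no |
| $(g_1+g_h)/2$ with $h\ge2$ [5] | $(1,\frac12,\dots,\frac12)$ | $\frac{h+1}2$ | only for $h=2$ |
| $(g_1+\dots+g_h)/h$ | $(1,\frac{h-1}h,\dots,\frac1h)$ | $\frac{h+1}2$ | yes |

Gomez et al. [5] adopted the third rule because it improved their Transformer experiments. It lies exactly on the barrier, so the uniqueness statement settles it.

The parameter $\rho$ cannot be dropped from (4). The window $(1,-\frac35)$ has $S_1(0)<0$, yet

$$
S_{4/5}(\theta)=\frac9{41-40\cos\theta}+1-\frac32\cos\theta>0 .
$$

This is clear for $\cos\theta\le\frac23$, and otherwise the first term exceeds $\frac12$.

## 6 Discussion

FF and BP are the only horizons of the original framework that converge on all residual least-squares problems of a given depth. Averaging the horizons restores convergence, and no other stable window of the same horizon looks as far ahead. These results have three limitations.

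First, stability is a worst-case, long-time notion. The growth rate in Theorem 3.3 may be small, and we do not bound the size of the counterexample in Theorem 4.1. Theorem 3.2 allows the loss to tend to zero while the weights keep moving. None of this contradicts the finite training runs in [3], and we report no experiments of our own.

Second, we assume plain gradient steps and one loss shared by all depths. Trainable auxiliary heads and adaptive optimizers are not covered. A stable window reaches zero loss in (2) when $B_{T-1}$ is surjective, but with narrow blocks its limit need not minimize $J$.

Third, the barrier requires all blocks to use the same window. For example, give three blocks the windows $(1,\frac45)$, $(1,\frac45)$ and $(1)$, and form the rows of $A$ accordingly. With $D=\operatorname{diag}(9,15,25)$, the matrix $DA+A^\top D$ has leading minors $18$, $47.16$ and $36$. Training then converges by the proof of Lemma A.1(b), although the average look-ahead is $23/15>3/2$. The optimal block-dependent design remains open.

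## Appendix A Proofs of the Theorems

### A.1 Proof of Theorem 3.2

With $s=\min(t+h,T)$, the gradient of block $t$ is

$$
G_t=\big(W(s-1)\cdots W(t+1)\big)^\top(X_s-\Phi)X_t^\top. \tag{5}
$$

The flow exists for all $\tau\ge0$, because $\frac d{d\tau}\|W(t)\|_F^2=-2\langle X_s-\Phi,X_s\rangle\le\frac12\|\Phi\|_F^2$.

Write $U=W(T-1)$ and $V=W(T-2)$. Since $h\ge2$, both blocks use $s=T$, and (5) gives $U^\top G_{T-1}=G_{T-2}V^\top$. Hence the flow conserves $\Delta$, while the iteration satisfies

$$
\Delta(u^{k+1})-\Delta(u^k)=\eta^2\big(G_{T-1}^\top G_{T-1}-G_{T-2}G_{T-2}^\top\big). \tag{6}
$$

Now consider a point where $g_h=0$ and $X_T$ is invertible. All weights are invertible there, so (5) forces $X_s=\Phi$ for $h\le s\le T$. Since $h\le T-2$, we get $X_{T-2}=X_{T-1}=X_T=\Phi$. Therefore $U=V=I$ and $\Delta=0$.

(a) By conservation of $\Delta$, the flow cannot accumulate at such a point. If the flow converges, its limit is a zero of $g_h$, so $X_T$ is singular there and $\|X_T-\Phi\|_F\ge\sigma_{\min}(\Phi)$. If $J\to0$, the weights are bounded and $\liminf\|g_h\|=0$, then some accumulation point has $g_h=0$ and $X_T=\Phi$. This is impossible.

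(b) The limit is a zero of $g_h$ with $X_T=\Phi$, so $\Delta(u^k)\to0$. The bracket in (6) is a difference of two positive semidefinite matrices, each of norm at most $2R^{2T-2}J(u^k)$. Its norm obeys the same bound. Summing (6) over $k$ proves the claim. $\square$

### A.2 Proof of Theorem 3.3

Two lemmas are needed. Their proofs follow that of the theorem.

**Lemma A.1.** *Consider (2) with any window.*

*(a) If $M$ has an eigenvalue with negative real part, training diverges.*

*(b) If $DA+A^\top D$ is positive definite for some positive diagonal matrix $D$, training converges. If moreover all $B_t$ are injective, all eigenvalues of $M$ have positive real part.*

A *chain* is a nonempty set $\{t_1<\dots<t_k\}\subseteq\{0,\dots,T-1\}$ with $t_{i+1}-t_i\ge h$ for all $i$.

**Lemma A.2.** *For the rectangular window and $K_t=B_tB_t^\top$,*

$$
\det(I+zM)=\det(I_n+Z),\qquad Z=\sum_{\text{chains}}z^kK_{t_1}\cdots K_{t_k}.
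$$

**Proof of Theorem 3.3.** Fix $1<h<T$. By Lemma A.1(a), it suffices to find an eigenvalue of $M$ with negative real part for all small $\epsilon$. Such an eigenvalue persists when zero columns are appended to the $B_t$ and the result is perturbed, which gives the second statement.

For a chain $C=\{t_1<\dots<t_k\}$, let $\alpha_C=t_1$ and $\beta_C=T-1-t_k$. Then

$$
K_{t_1}\cdots K_{t_k}=\omega_CB_{t_1}B_{t_k}^\top,\qquad \omega_C=\prod_{i<k}(1+\epsilon^2t_it_{i+1})=1+O(\epsilon^2).
$$

Since $\det(B_t,B_s)=\epsilon(s-t)$, the Cauchy–Binet formula gives

$$
\det Z=-\epsilon^2\sum_{\{C,C'\}}z^{|C|+|C'|}\omega_C\omega_{C'}(\alpha_C-\alpha_{C'})(\beta_C-\beta_{C'}), \tag{7}
$$

where the sum runs over unordered pairs of distinct chains.

The longest chains have $m=\lceil T/h\rceil\ge2$ elements. Write $\det(I+zM)=1+\operatorname{tr}Z+\det Z=\sum_{j\le2m}a_jz^j$. As $\operatorname{tr}Z$ has degree at most $m$, the coefficients $a_{2m-1}$ and $a_{2m}$ come from (7) alone.

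Chains of size $k$ correspond to the ways of writing $\ell_k=T-1-(k-1)h$ as an ordered sum of $k+1$ nonnegative integers, the first being $\alpha_C$ and the last $\beta_C$. Their number is $N_k=\binom{\ell_k+k}{k}$. The sum of $\alpha_C\beta_C$ over them is the coefficient of $x^{\ell_k}$ in $x^2/(1-x)^{k+3}$, namely $\binom{\ell_k+k}{k+2}$. So a uniformly random chain of size $k$ has

$$
\mathbb E\alpha=\mathbb E\beta=\frac{\ell_k}{k+1},\qquad \mathbb E[\alpha\beta]=\frac{\ell_k(\ell_k-1)}{(k+1)(k+2)}.
$$

Put $\ell=\ell_m\in\{0,\dots,h-1\}$, so that $\ell_{m-1}=\ell+h$. Expanding the product in (7) over pairs of sizes $m$ and $m-1$ yields

$$
a_{2m-1}=-\epsilon^2N_mN_{m-1}\left[\frac{\ell(\ell-1)}{(m+1)(m+2)}+\frac{(\ell+h)(h-1-\ell)}{m(m+1)}\right]+O(\epsilon^4).
$$

Suppose that all eigenvalues of $M$ have nonnegative real part. Then $\det(I+zM)$ is a product of real linear and quadratic factors with nonnegative coefficients, so $a_{2m-1}\ge0$. This is false for small $\epsilon$ unless the bracket vanishes, which happens only when $h=2$ and $\ell=1$.

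In that case, the only pair contributing to $a_{2m}$ has $(\alpha,\beta)=(1,0)$ and $(0,1)$. Thus $a_{2m}=\epsilon^2+O(\epsilon^4)$ and $a_{2m-1}/a_{2m}=O(\epsilon^2)$. On the other hand, summing over the $2m$ nonzero eigenvalues $\lambda$ of $M$ gives

$$
\frac{a_{2m-1}}{a_{2m}}=\sum_\lambda\frac1\lambda=\sum_\lambda\frac{\operatorname{Re}\lambda}{|\lambda|^2}\ge\frac{\operatorname{tr}M}{\|M\|_2^2}.
$$

The right side tends to $T/\|A\|_2^2>0$ as $\epsilon\to0$, again a contradiction. $\square$

**Proof of Lemma A.1.** (a) Let $M\bar u=\lambda\bar u$ with $\bar u\ne0$ and $\gamma=-\operatorname{Re}\lambda>0$. Write $Hu=\sum_tB_tu(t)$. If $t$ is the last index with $\bar u(t)\ne0$, then (3) gives $\lambda\bar u(t)=B_t^\top H\bar u$. Hence $H\bar u\ne0$.

The initial points for which $x(T)-y=o(e^{\gamma\tau})$ form an affine subspace, possibly empty. If it were the whole space, subtracting two solutions would give $He^{-\tau M}v=o(e^{\gamma\tau})$ for all real $v$, and then for all complex $v$. This fails for $v=\bar u$, so the subspace is a null set. The same argument applies to the iteration, since $|1-\eta\lambda|\ge1+\eta\gamma$.

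(b) The component of $u(t)$ in $\ker B_t$ neither moves nor affects $g_p$, so we may assume that all $B_t$ are injective. For $u\ne0$,

$$
\sum_tD_{tt}\langle u(t),(Mu)(t)\rangle=\sum_{t,s}D_{tt}A_{ts}\langle B_tu(t),B_su(s)\rangle>0.
$$

By Lyapunov's criterion, all eigenvalues of $M$ have positive real part. Thus $g_p$ has a unique zero, which attracts the flow exponentially. It also attracts the iteration once $\eta$ is small enough that $I-\eta M$ has spectral radius below one. $\square$

**Proof of Lemma A.2.** Write $A=\mathbf 1\mathbf 1^\top-N$, where $N_{ts}=1$ if $s\ge t+h$ and $N_{ts}=0$ otherwise. Let $\mathcal K=\operatorname{diag}(K_t)$, $E=\mathbf 1\otimes I_n$ and $Q=I-z\mathcal K(N\otimes I_n)$. The matrix $Q$ is unipotent. Using $\det(I+XY)=\det(I+YX)$ twice,

$$
\det(I+zM)=\det(Q+z\mathcal KEE^\top)=\det(I_n+zE^\top Q^{-1}\mathcal KE).
$$

Expanding $Q^{-1}$ as a finite geometric series gives $zE^\top Q^{-1}\mathcal KE=Z$. $\square$

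### A.3 Proof of Theorem 4.1

Extend $A$ by (3) to all indices $t,s\ge0$. For a finitely supported complex sequence $v$, put $\pi_t(v)=\operatorname{Re}\big(\overline{v_t}\,(Av)_t\big)$ and $\hat v(\theta)=\sum_tv_te^{it\theta}$. Again we state two lemmas and prove them after the theorem.

**Lemma A.3.** *Let $\rho>0$, $w_t=\rho^tv_t$ and $q_d=\rho^d+p_d\rho^{-d}$. Then*

$$
2\sum_t\rho^{2t}\pi_t(v)=\sum_{t,s}q_{|t-s|}\overline{w_t}w_s. \tag{8}
$$

*For $\rho<1$ this equals $\frac1{2\pi}\int_{-\pi}^{\pi}S_\rho|\hat w|^2\,d\theta$. For $\rho=1$ it equals the same integral plus $|\hat w(0)|^2$.*

**Lemma A.4.** *If (4) fails, there are $T$, $n$ and vectors $V_0,\dots,V_{T-1}\in\mathbb R^n$ such that $Y_t=\sum_sA_{ts}V_s$ satisfies $\langle V_t,Y_t\rangle<0$ for every $0\le t<T$.*

**Proof of Theorem 4.1.** Suppose that $S_\rho\ge0$. This function is real analytic and has positive mean, so it is positive almost everywhere. By Lemma A.3, $DA+A^\top D$ is positive definite at every depth for $D=\operatorname{diag}(\rho^{2t})$. Lemma A.1(b) shows that $p$ is stable.

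Suppose instead that (4) fails. With the vectors of Lemma A.4, define

$$
K_t=\frac{V_tV_t^\top}{|\langle V_t,Y_t\rangle|}+\left(I-\frac{Y_tY_t^\top}{\|Y_t\|_2^2}\right).
$$

Both summands are positive semidefinite. A vector in both kernels is parallel to $Y_t$ and orthogonal to $V_t$, hence zero. So $K_t$ is positive definite, and $K_tY_t=-V_t$. Take $B_t=K_t^{1/2}$ and $\bar u(t)=B_t^{-1}V_t$. Then

$$
(M\bar u)(t)=B_tY_t=B_t^{-1}K_tY_t=-\bar u(t).
$$

Thus $-1$ is an eigenvalue of $M$, and training diverges by Lemma A.1(a). $\square$

**Proof of Lemma A.3.** The left side of (8) is $2\operatorname{Re}\sum_{t,s}\rho^{t-s}A_{ts}\overline{w_t}w_s$, and $\rho^{t-s}A_{ts}+\rho^{s-t}A_{st}=q_{|t-s|}$. For $\rho<1$, the Fourier coefficients of $S_\rho$ are $q_{|d|}$. For $\rho=1$ they are $q_{|d|}-1$, which leaves the extra term $|\sum_tw_t|^2$. $\square$

**Proof of Lemma A.4.** For a real sequence $v$ supported in $\{0,\dots,r\}$, define the polynomial

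$$
F_{v,r}(\xi)=\sum_{a=0}^r\pi_a(v)\,\xi^a(1-\xi)^{r-a}.
$$

*Step 1: at each $\xi\in[0,1]$, some $F_{v,r}$ is negative.* For $0<\xi<1$, put $\rho^2=\xi/(1-\xi)$. Then $F_{v,r}(\xi)$ has the sign of (8). Let $e_d$ denote the $d$-th unit sequence. There are four cases.

- Let $0<\rho\le1$. Since (4) fails and $S_\rho$ is continuous, $S_\rho(\theta_0)<0$ for some $\theta_0\notin2\pi\mathbb Z$. Take $w_t=R^{-1/2}e^{-it\theta_0}$ for $0\le t<R$. Then $|\hat w|^2$ is the Fejér kernel centered at $\theta_0$, and $\hat w(0)\to0$ as $R\to\infty$. So (8) tends to $S_\rho(\theta_0)<0$. Because $\pi_t(v)=\pi_t(\operatorname{Re}v)+\pi_t(\operatorname{Im}v)$, some real sequence also makes (8) negative.
- Let $\rho>1$. Take $w=e_0-e_d$ with $d\ge h$ and $\rho^d>2$. Then (8) equals $4-2\rho^d<0$.
- Let $\xi=0$. Some $p_d$ with $d\ge1$ is nonzero, since otherwise $S_1=1$. For $v=e_0-(2/p_d)e_d$ we have $F_{v,d}(0)=\pi_0(v)=-1$.
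- Let $\xi=1$. For $v=2e_0-e_1$ we have $F_{v,1}(1)=\pi_1(v)=-1$.

*Step 2: gluing.* By compactness, there are finitely many $F_i=F_{v^i,r_i}$ such that at each point of $[0,1]$ at least one is negative. Let $\phi_i=\max(-F_i,0)$. These functions are continuous on $\mathbb R$, and $\sum_i\phi_iF_i=-\sum_i\phi_i^2\le-\delta$ on $[0,1]$ for some $\delta>0$.

For a large integer $N$, let $T=N+1$. Index the coordinates of $\mathbb R^n$ by the pairs $(i,j)$ with $0\le j\le N-r_i$, and set

$$
V_t^{(i,j)}=\left[\binom{N-r_i}{j}\phi_i\Big(\frac jN\Big)\right]^{1/2}v^i_{t-j},
$$

where $v^i$ is extended by zero. Each coordinate is supported in $\{0,\dots,N\}$. Since $A_{ts}$ depends only on $s-t$,

$$
\langle V_t,Y_t\rangle=\sum_i\sum_{a=0}^{r_i}\binom{N-r_i}{t-a}\phi_i\Big(\frac{t-a}N\Big)\pi_a(v^i),
$$

with out-of-range binomial coefficients equal to zero. In terms of falling factorials, and with $\xi=t/N$,

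$$
\binom{N-r}{t-a}\Big/\binom Nt=\frac{t^{\underline a}\,(N-t)^{\underline{r-a}}}{N^{\underline r}}=\xi^a(1-\xi)^{r-a}+O(1/N)
$$

uniformly in $0\le t\le N$. Therefore $\langle V_t,Y_t\rangle/\binom Nt=\sum_i\phi_i(\xi)F_i(\xi)+o(1)$ uniformly in $t$. For large $N$, this is negative for every $t$. $\square$

### A.4 Proof of Theorem 4.2

The case $h=1$ is immediate from Theorem 4.1, so let $h\ge2$ and $\theta_j=2\pi j/h$. The main estimate is the following.

**Lemma A.5.** *For $0<\rho<1$ and every $\theta$,*

$$
G(\theta):=\sum_{j=1}^{h-1}P_\rho(\theta_j-\theta)>\frac12\sum_{j=1}^{h-1}P_{\rho^2}(\theta_j).
$$

**Proof of Theorem 4.2.** We have $S_1(0)=2\mu(p)-1$ and $\sum_{j=0}^{h-1}S_1(\theta_j)=h$. Hence

$$
h+1-2\mu(p)=\sum_{j=1}^{h-1}S_1(\theta_j). \tag{9}
$$

Let $p$ be stable, and take $\rho$ as in (4).

Suppose first that $\rho<1$. Convolution with $P_\rho$ multiplies the $d$-th Fourier coefficient by $\rho^{|d|}$, so

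$$
\frac1{2\pi}\int_{-\pi}^\pi S_\rho(\theta)P_\rho(\varphi-\theta)\,d\theta=P_{\rho^2}(\varphi)+S_1(\varphi).
$$

Summing over $\varphi=\theta_1,\dots,\theta_{h-1}$ gives

$$
\sum_{j=1}^{h-1}S_1(\theta_j)=\frac1{2\pi}\int_{-\pi}^\pi S_\rho G\,d\theta-\sum_{j=1}^{h-1}P_{\rho^2}(\theta_j).
$$

Since $S_\rho\ge0$ has mean $2$, Lemma A.5 makes the right side strictly positive. By (9), $\mu(p)<(h+1)/2$.

Suppose now that $\rho=1$. Then (9) gives $\mu(p)\le(h+1)/2$ directly. Equality forces the nonnegative function $S_1$ to vanish at $\theta_1,\dots,\theta_{h-1}$, each time to order at least two. With $z=e^{i\theta}$, the polynomial $z^{h-1}S_1$ has degree at most $2h-2$, so it is a constant multiple of $(1+z+\dots+z^{h-1})^2$. The normalization $p_0=1$ gives $p_d=1-d/h$.

Conversely, this window has $S_1=\frac1h|1+z+\dots+z^{h-1}|^2\ge0$, so it is stable. $\square$

**Proof of Lemma A.5.** The function $G+P_\rho$ has period $2\pi/h$, and $P_\rho$ is even and decreasing on $[0,\pi]$. Hence $G$ attains its minimum in $|\theta|\le\pi/h$, and we may assume this inequality. The symmetry $j\mapsto h-j$ gives

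$$
2G(\theta)=\sum_{j=1}^{h-1}\big[P_\rho(\theta_j-\theta)+P_\rho(\theta_j+\theta)\big].
$$

Put $c=(\rho^{-1}+\rho)/2>1$, $s=(\rho^{-1}-\rho)/2>0$, $a=\cos\theta_j$ and $b=\cos\theta$. Then $P_\rho(\varphi)=s/(c-\cos\varphi)$, so

$$
P_\rho(\theta_j-\theta)+P_\rho(\theta_j+\theta)=\frac{2s(c-ab)}{c^2-2abc+a^2+b^2-1},\qquad P_{\rho^2}(\theta_j)=\frac{2sc}{2c^2-1-a}.
$$

Both denominators are positive. The first fraction minus the second has the sign of

$$
(c-ab)(2c^2-1-a)-c(c^2-2abc+a^2+b^2-1)=(c-b)\big[(c^2-a^2)+(cb-a)\big].
$$

Since $|\theta|\le\pi/h$, we have $b\ge\max(a,0)$, so this expression is positive. Summing over $j$ proves the lemma. $\square$

### A.5 Proofs of Theorems 4.3 and 4.4

**Proof of Theorem 4.3.** (a) At $(\Phi,I,\dots,I)$, every residual $X_s-\Phi$ with $s\ge1$ vanishes. For $s>t$, the derivative of $X_s$ with respect to $W(t)$ is the invertible linear map $B_t:U\mapsto UX_t$, which does not depend on $s$. So this point is a zero of $g_p$, and the Jacobian of $g_p$ there is the matrix $M$ of (3). By the proof of Theorem 4.1 and Lemma A.1(b), its eigenvalues have positive real part. The principle of linearized stability gives the claim.

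(b) Now each $B_t$ is the identity, so $\Gamma_T=\sup_{\tau\ge0}\|e^{-\tau A}\|_2$. If $S_1\ge0$, then $A+A^\top\succeq0$ by Lemma A.3, and $\Gamma_T=1$.

Otherwise choose $z=e^{i\theta}\ne1$ with $S_1(\theta)<0$, and let

$$
\lambda=\frac z{z-1}+\sum_{d\ge1}p_dz^d,\qquad w_0=\frac z{z-1},\qquad w_t=z^t\quad(1\le t<T).
$$

Then $\operatorname{Re}\lambda=S_1(\theta)/2<0$. As $\sum_{s\le t}w_s=z^{t+1}/(z-1)$, we have $(Aw)_t=\lambda w_t$ for $1\le t\le T-h$. The vector $(A-\lambda)w$ has at most $h$ other entries, each bounded independently of $T$. Hence $\|(A-\lambda)w\|_2\le C_p$.

If $\Gamma_T$ is finite, then $w=\int_0^\infty e^{-\tau(A-\lambda)}(A-\lambda)w\,d\tau$. This gives $\sqrt T/2\le\|w\|_2\le\Gamma_TC_p/|\operatorname{Re}\lambda|$, as required. The last assertion follows from (9). $\square$

**Proof of Theorem 4.4.** Let $\tilde x(s)=x(s)$ for $s\ge1$, and $\tilde x(s)=x(0)+B_0u^*(0)$ for $s\le0$. The increment $\tilde x(t+1)-\tilde x(t)$ equals $B_t(u(t)-u^*(t))$ for $0\le t<T$ and is zero otherwise. Group the terms of (1) by $s=t+j$, then use convexity and telescope:

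$$
\begin{aligned}
\langle u-u^*,g_p(u)\rangle&=\frac1h\sum_{s=1}^{T+h-1}\big\langle\tilde x(s)-\tilde x(s-h),\nabla L(\tilde x(s))\big\rangle\\
&\ge\frac1h\sum_{s=1}^{T+h-1}\big[L(\tilde x(s))-L(\tilde x(s-h))\big]=J(u)-J(u^*).
\end{aligned}
$$

Therefore $\frac d{d\tau}\frac12\|u-u^*\|_2^2\le J(u^*)-J(u)$. Integrating over $[0,\tau]$ completes the proof. $\square$
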